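# Estimation of Integrated Quadratic Covariation When the Sampling Clocks Share Their Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hitting boundary process with time process (HBT) model of Potiron and Mykland (2017), an asset is observed each time an auxiliary Itô process has moved by a given amount. Their central limit theorem for the Hayashi-Yoshida (HY) estimator requires these auxiliary processes to be jointly nondegenerate. We ask what happens when they are linearly dependent, as for one asset traded on two venues or a triangle of exchange rates. The answer is arithmetic. The theorem holds for any correlation structure provided the barriers avoid an explicit set of resonances, and for two assets it can fail at every resonance. When each price is sampled on its own tick grid, we also obtain the asymptotic variance in closed form, in terms of the torsional rigidity of a parallelogram. For one price on two grids, this variance is continuous at irrational tick ratios and discontinuous at rational ones.

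## 1 Introduction

High-frequency covariances are computed from prices recorded at different times, and those times depend on the prices. Let $X=(X^1,\dots,X^n)$ be a continuous Itô process whose $k$th component is observed at $0=\tau^k_0<\tau^k_1<\cdots$. Write $I^k_i=[\tau^k_{i-1},\tau^k_i)$, and let $\Delta X^k_i$ be the increment of $X^k$ over this interval. Hayashi and Yoshida (2005) estimate $\langle X^k,X^l\rangle_t$ by
$$HY^{kl}_t=\sum_{\tau^k_i,\,\tau^l_j<t}\Delta X^k_i\,\Delta X^l_j\,\mathbf 1\{I^k_i\cap I^l_j\neq\emptyset\}.$$

Central limit theorems for independent or strongly predictable times are in Hayashi and Yoshida (2008, 2011). For one asset, hitting times were studied by Fukasawa (2010a) and Fukasawa and Rosenbaum (2012), and general endogenous times by Fukasawa (2010b) and Li et al. (2014). For two assets, Robert and Rosenbaum (2012) prove consistency in a hitting time model, and Koike (2014) treats a pre-averaged estimator for noisy prices.

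The closest work is Potiron and Mykland (2017), extended to parametric noise by Clinet and Potiron (2021). There, each asset has a *clock*, which ticks when the increment of a time process reaches one of two barriers. The correlation of the two time processes must stay away from $\pm1$. This is their Assumption (A2), and it gives the minorization condition that makes their Markov chain of observation times ergodic. The limit is expressed through the stationary law of that chain, which is not computed.

Our first goal is to find out what happens when the clocks share their noise. Minorization is then unavailable, since the difference of two clocks driven by one Brownian motion stays in a countable set. We show that dependence is not in itself an obstruction. The central limit theorem holds unless the barriers are *resonant*, which for two perfectly correlated clocks means that the four barriers are commensurable or that the two pairs coincide (Theorem 1). For two assets, no resonance can be removed from the list (Theorem 2).

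Our second goal is to compute the limit. For sampling on tick grids we find the variance for every correlation (Theorem 4). If one price is observed on two grids whose spacings have ratio $r\le1$, the variance factor is
$$\frac23+r^2-\frac{r^3}6\ \text{ for irrational } r,\qquad \frac23+r^2-\frac{r^3}6-\frac rq+\frac r{6q^2}\ \text{ for } r=\frac pq \text{ in lowest terms}$$
(Theorem 5). A by-product is a confidence interval that needs only the tick sizes and the number of price changes.

The proofs replace minorization by synchronization: two copies of a clock driven by the same noise forget everything about their starting points except an arithmetic phase (Theorem 3). A single clock is the Brownian motion on the figure eight of Grigorescu and Kang (2002). Grigorescu and Kang (2003) showed that two such paths either cannot merge or merge almost surely. We must also treat paths that can never merge, and show that they are nevertheless close most of the time. The mechanism, a nonintegrable invariant density for their difference, is borrowed from the work of Gorodetski and Kleptsyn (2016) on random double rotations.

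Section 2 defines the model and Section 3 gives examples. The theorems are stated in Section 4 and the confidence interval in Section 5. Section 6 concludes, and all proofs are in the Appendix.

## 2 Definition of the model and of resonance

Let $Z=(Z^1,\dots,Z^n)$ be the time processes. We assume that $Y=(X,Z)$ satisfies
$$dY_t=\mu_t\,dt+\sigma_t\,dW_t,\qquad t\in[0,1],$$
where $W$ is a standard $(\mathcal F_t)$-Brownian motion of any finite dimension. We denote by $c=(c_{kl})$ and $\Gamma=(\Gamma_{kl})$ the spot covariance matrices of $X$ and $Z$, and by $\sigma^k$ the row of $\sigma$ that drives $X^k$.

Given down and up processes $d^k_t(s)<0<u^k_t(s)$ and a scale $\alpha>0$, the HBT observation times are $\tau^k_0=0$ and
$$\tau^k_i=\inf\Big\{t>\tau^k_{i-1}:\ Z^k_t-Z^k_{\tau^k_{i-1}}\notin\big[\alpha d^k_t(t-\tau^k_{i-1}),\ \alpha u^k_t(t-\tau^k_{i-1})\big]\Big\}.\tag{1}$$
We call them the *ticks* of clock $k$. A *tie* is a positive time at which two clocks tick. Let $\gamma_k(t)$ be the last tick of clock $k$ at or before $t$, and set
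$$H^{kl}_t=X^k_t-X^k_{\gamma_k(\gamma_l(t))},\qquad H=(H^{kl})_{k,l\le n}.$$

Durations vanish as $\alpha\to0$, so the barriers that matter at time $t$ are $a_k(t)=-d^k_t(0)$ and $b_k(t)=u^k_t(0)$. We put $\theta_t=(\sigma_t,a(t),b(t))$.

Fix $\theta=(\sigma,a,b)$ with all $\Gamma_{kk}>0$. The *frozen model* has $Y=\sigma W$, $\alpha=1$ and constant barriers $-a_k,b_k$. Its state $U^k_v\in(-a_k,b_k)$ at time $v$ follows the increments of $Z^k$ and is reset to $0$ on reaching a barrier. The Markov process $U=(U^1,\dots,U^n)$ may be started from any state.

Let $G_k$ be the closure of $a_k\mathbb Z+b_k\mathbb Z$. The *phase* of clock $k$ is the class of $U^k$ in $\mathbb R/G_k$, and ticks do not change it. This group is a circle if $a_k/b_k$ is rational and a single point otherwise.

**Definition 1.** The parameter $\theta$ is *resonant* if at least one of the following holds.

- (R1) There is $\xi\in\mathbb R^n\setminus\{0\}$ such that $\Gamma\xi=0$ and $\xi_ka_k,\ \xi_kb_k\in\mathbb Z$ for all $k$.
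- (R2) For some $k\ne l$ and $\lambda\ne0$, we have $Z^l=\lambda Z^k$ in the frozen model and $[-a_l,b_l]=\lambda\,[-a_k,b_k]$.

Resonance depends only on $(\Gamma,a,b)$, and it requires $\Gamma$ to be singular.

## 3 Examples

*Example 1.* (common information flow) One process $Z^1=Z^2$ triggers trades in two assets, each with its own thresholds. Then (R1) says that $a_1,b_1,a_2,b_2$ are integer multiples of one number, and (R2) says that $(a_1,b_1)=(a_2,b_2)$. Any two perfectly correlated frozen clocks reduce to this case after multiplying $Z^2$ and its barriers by a constant.

*Example 2.* (one asset on two venues) Here $X^1=X^2=Z^1=Z^2$, and the barriers are $\pm r$ and $\pm1$ with $0<r\le1$. The model is resonant exactly when $r$ is rational.

*Example 3.* (triangle of exchange rates) Let $Z=X$ consist of three log-rates with $X^3=X^1+X^2$ and $(X^1,X^2)$ nondegenerate. No two clocks are perfectly correlated, but $\Gamma$ is singular. With symmetric barriers, resonance means that $b_1,b_2,b_3$ are commensurable. A tick fixed in currency units corresponds to $b_k(t)$ proportional to $e^{-X^k_t}$. By the occupation times formula, $b_1(t)/b_2(t)$ is then irrational for almost every $t$, so resonance occurs only on a null set of times.

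## 4 Main result

### 4.1 Assumptions and Theorems

**Assumption (B1).** The drift $\mu$ is progressive and locally bounded, $\sigma$ is adapted and càdlàg, and $\inf_{t\le1}\Gamma_{kk}(t)>0$ a.s. for each $k$.

**Assumption (B2).** The processes $d^k_t(s)$ and $u^k_t(s)$ are adapted and jointly continuous in $(t,s)\in[0,1]^2$.

**Assumption (B3).** Almost surely, $\theta_t$ is nonresonant for almost every $t$.

For $n=2$, these follow from the assumptions of Potiron and Mykland (2017). They place no condition on the rank of $\sigma$.

**Theorem 1.** *Assume (B1)–(B3) and fix $t\in(0,1]$. As $\alpha\to0$, stably in law and jointly in $(k,l)$,*
$$\alpha^{-1}\big(HY^{kl}_t-\langle X^k,X^l\rangle_t\big)\to AB^{kl}_t+M^{kl}_t .$$
*Given $\mathcal F_1$, the array $M_t$ is centered Gaussian with covariance $\int_0^tAV^{kl,k'l'}_s\,ds$. The bias $AB$ and the variance $AV$ are defined in Section 4.2.*

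**Theorem 2.** *Let $n=2$ and let $(\Gamma,a,b)$ be resonant. There is a model satisfying (B1) and (B2), with $(\Gamma(t),a(t),b(t))=(\Gamma,a,b)$ for all $t$, in which $\alpha^{-1}(HY^{12}_1-\langle X^1,X^2\rangle_1)$ does not converge in law. In this model $\mu=0$, $\sigma$ is constant, three barriers are constant, and the fourth is a nonrandom $C^1$ function of $s$.*

*Remark 1.* (scaling of the boundaries) As in Section 4.1 of Potiron and Mykland (2017), the argument $s$ in (1) is not rescaled. Boundaries that vary on the scale $s\asymp\alpha^2$ are not covered.

### 4.2 Definition of the asymptotic bias and asymptotic variance

The limit is defined through the frozen model, whose ergodic behavior is described by the next result.

**Theorem 3.**

*(i) Let $U,U'$ be two frozen clocks with the same barriers $-a,b$, driven by the same Brownian motion and started at $x,x'$. Then*
$$\frac1T\int_0^T\mathbb E(U_v-U'_v)^2\,dv\to0\qquad(T\to\infty)$$
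*if and only if $x$ and $x'$ have the same phase. In particular, this holds for all $x,x'$ when $a/b$ is irrational.*

*(ii) For every $\theta$, the frozen model has an invariant law. An invariant law is determined by the joint law of the $n$ phases. It is unique if and only if (R1) fails.*

*(iii) If $\theta$ is nonresonant, the stationary frozen model a.s. has no ties.*

For nonresonant $\theta$, let $\mathbb E_\theta$ denote expectation in the stationary frozen model, with time running over $\mathbb R$. Set
$$m^{kl}(\theta)=\mathbb E_\theta H^{kl}_0,\qquad K^{kl}=(H^{kl}_0-m^{kl})\,\sigma^l+(H^{lk}_0-m^{lk})\,\sigma^k .$$
The quantities in Theorem 1 are
$$AB^{kl}_t=\int_0^tm^{kl}(\theta_s)\,dX^l_s+\int_0^tm^{lk}(\theta_s)\,dX^k_s,\qquad AV^{kl,k'l'}_s=\mathbb E_{\theta_s}\big[K^{kl}\cdot K^{k'l'}\big],$$
with the value $0$ assigned at resonant times. We derive these expressions directly and do not use those of Potiron and Mykland (2017).

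### 4.3 Computation of the asymptotic variance in tick time

Suppose that $n=2$, $Z=X$ and $a_k=b_k$. Put
$$\rho=\frac{c_{12}}{\sqrt{c_{11}c_{22}}},\qquad Q=c_{11}b_2^2+c_{22}b_1^2 .$$
Let $\mathsf T$ be the mean exit time from $(0,b_1)\times(0,b_2)$ of a Brownian motion with covariance $c$ and uniform starting point.

**Theorem 4.** *At every nonresonant parameter of this form, $m=0$ and*
$$AV^{12,12}=\Big(1-\frac{\rho^2}3\Big)Q+2c_{12}^2\,\mathsf T .\tag{2}$$
*In particular, $(1-\rho^2/3)\,Q\le AV^{12,12}\le(1-\rho^2/6)\,Q$.*

*Remark 2.* (torsional rigidity) If $|\rho|<1$, the map $c^{-1/2}$ sends the rectangle to a parallelogram $P$. Let $f$ solve $-\Delta f=1$ in $P$ with $f=0$ on $\partial P$. Then $\mathsf T=2|P|^{-1}\int_Pf$, and $\int_Pf$ is the classical torsional rigidity of $P$.

In Example 2 the barriers are exactly constant, and we can also compute the limit at resonance.

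**Theorem 5.** *In Example 2, assume (B1). Then $\alpha^{-1}(HY^{12}_t-\langle X^1\rangle_t)$ converges stably to $\sqrt{V(r)\langle X^1\rangle_t}\,\mathcal N$, where $\mathcal N$ is standard normal and independent of $\mathcal F_1$, and*
$$V(r)=\frac23+r^2-\frac{r^3}6-r\Big(\chi(r)-\frac{\chi(r)^2}6\Big).$$
*Here $\chi$ is Thomae's function: $\chi(p/q)=1/q$ for coprime $p,q$, and $\chi(r)=0$ for irrational $r$.*

*Remark 3.* (size of the discontinuity) For nested grids, $V(1/q)=2/3$, the known constant for realized variance in tick time. As $r\to1$ through irrational values, $V(r)\to3/2$. An arbitrarily small mismatch between the tick sizes can therefore more than double the asymptotic variance.

## 5 Estimation of the variance in tick time

Theorem 4 gives a standard error that needs no blocks and no estimate of the correlation.

**Corollary 6.** *Assume (B1) and (B3). Suppose that each of two prices is observed whenever it has moved by $\delta_k=\alpha b_k$, with $b_k$ constant, and let $N_k$ be the number of its moves before time $1$. Then, stably in law,*
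$$\frac{HY^{12}_1-\langle X^1,X^2\rangle_1}{\delta_1\delta_2\sqrt{N_1+N_2}}\to\sqrt R\,\mathcal N,$$
*where $R$ is $\mathcal F_1$-measurable and $2/3\le R\le1$.*

With $z$ a normal quantile, the interval $HY^{12}_1\pm z\,\delta_1\delta_2\sqrt{N_1+N_2}$ thus has at least its nominal asymptotic coverage. It is wider than the exact interval by a factor of at most $\sqrt{3/2}$.

## 6 Conclusion

Nondegeneracy of the time processes in the HBT model can be replaced by an arithmetic condition on the barriers, and for two assets this condition is sharp. In tick time, the asymptotic variance of the HY estimator reduces to one mean exit time.

For three or more assets, (R1) destroys uniqueness of the invariant law, but we have not shown that it can always destroy the central limit theorem. We also leave open the speed of synchronization in Theorem 3 and the curved boundaries of Remark 1.

## 7 Appendix

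### 7.1 Preliminary lemmas

We first localize. From a suitable stopping time, not larger than $1$, we replace the parameters by $\mu=0$, barriers $\pm1$ and a constant $\sigma$ with $\Gamma$ the identity, adding components to $W$ if needed. We may thus assume that the model is defined for all $t\ge0$, that $|\mu|,|\sigma|\le C$ and $\Gamma_{kk}\ge1/C$, and that the barriers lie in $[1/C,C]$ in absolute value. Assumption (B3) is preserved, and the barriers remain continuous except at one time.

**Lemma 7.** *We have*
$$H^{kl}H^{lk}=H^{kl}H^{ll}+H^{kk}H^{lk}-H^{kk}H^{ll}\tag{3}$$
*and*
$$HY^{kl}_t-\langle X^k,X^l\rangle_t=\int_0^tH^{kl}_s\,dX^l_s+\int_0^tH^{lk}_s\,dX^k_s-H^{kl}_{t-}H^{lk}_{t-}.\tag{4}$$

*Proof.* This is a form of the decomposition in Hayashi and Yoshida (2011). If $\gamma_k(t)\le\gamma_l(t)$, then $H^{kl}_t=H^{kk}_t$. Otherwise $H^{lk}_t=H^{ll}_t$. Hence $(H^{kl}-H^{kk})(H^{lk}-H^{ll})=0$, which is (3).

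Let $\overline{HY}_t$ be the sum over all overlapping pairs with increments stopped at $t$. It is continuous in $t$. The terms involving the current interval of clock $k$ add up to $H^{kk}H^{lk}$, and those involving the current interval of clock $l$ add up to $H^{kl}H^{ll}$. The term $H^{kk}H^{ll}$ belongs to both groups. By (3), $\overline{HY}_t=HY^{kl}_t+H^{kl}_{t-}H^{lk}_{t-}$. Between ticks, $HY^{kl}$ is constant and $dH^{kl}=dX^k$, so Itô's formula gives (4). ∎

Let $\Lambda_t=\max_{k,l}\big(t-\gamma_k(\gamma_l(t))\big)$.

**Lemma 8.** *For small $\alpha$, uniformly in $t$, we have $\mathbb P(\Lambda_t>x\alpha^2)\le C'e^{-x/C'}$ and $\mathbb E|H_t|^p\le C_p\alpha^p$ for all $p\ge1$. The same bounds hold with $\alpha=1$ in the frozen model, stationary or not. The constants depend only on $C$, $p$ and the dimensions.*

*Proof.* If clock $k$ does not tick in $(s,s+A\alpha^2]$, then $|Z^k-Z^k_s|\le2C\alpha$ on that interval. Let $\tau$ be the first time after $s$ at which this bound fails, capped at $s+A\alpha^2$. By Itô's formula,
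$$4C^2\alpha^2\ge\mathbb E\big[(Z^k_\tau-Z^k_s)^2\mid\mathcal F_s\big]\ge(C^{-1}-4C^2\alpha)\,\mathbb E[\tau-s\mid\mathcal F_s].$$
The drift term $4C^2\alpha$ is absent in the frozen model. For $A$ large, the conditional probability of no tick is therefore at most $1/2$. An interval of length $jA\alpha^2$ then contains no tick of clock $k$ with probability at most $2^{-j}$.

Applying this to two consecutive intervals ending at $t$ gives the tail of $\Lambda_t$. Finally, the Cauchy-Schwarz and Burkholder-Davis-Gundy inequalities give
$$\mathbb E|H_t|^p\le C_p\sum_{j\ge1}(j\alpha^2)^{p/2}\,\mathbb P\big(\Lambda_t\ge(j-1)\alpha^2\big)^{1/2}.\qquad∎$$

**Lemma 9.** *Consider clocks $U_j$ started at $x_j\to x\in[-a,b]$ and driven by continuous paths $z_j$. Suppose that $z_j\to z$ and that the barriers of $U_j$ tend to $-a,b$, locally uniformly in time. Let $U$ be the clock with barriers $-a,b$ started at $x$ and driven by $z$, ticking at time $0$ if $x$ is an endpoint. Suppose that whenever $U$ reaches a barrier, $z$ crosses the corresponding level immediately. Then the $i$th tick of $U_j$ tends to the $i$th tick of $U$, and $U_j(v)\to U(v)$ whenever $v$ is not a tick of $U$.*

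*Proof.* On any compact interval before its first tick, $U$ stays at a positive distance from the barriers. Arbitrarily soon after that tick, the path without reset is strictly outside $[-a,b]$. So the first ticks converge. The driving paths shifted to those times then converge, and we conclude by induction. ∎

By the strong Markov property, the crossing hypothesis holds a.s. when $z$ is a Brownian motion independent of $(x,a,b)$.

### 7.2 Proof of Theorem 3

*Part (i).* The difference $U-U'$ stays in one coset of $G=\overline{a\mathbb Z+b\mathbb Z}$, so equality of phases is necessary. Assume now that $x-x'\in G$, $x\ne x'$, and that the Brownian motion is standard. Put $L=a+b$.

*First step: an embedded chain.* The clocks cannot tie while they differ, because $|U-U'|<L$. At the $j$th tick $T_j$ of either clock, one of them is at $0$. Let $y_j$ be the position of the other. We identify $(-a,b]$ with $\mathbb R/L\mathbb Z$. Then $y_j$ lies in $\mathbb G=G/L\mathbb Z$, the closed subgroup generated by $b$.

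From $y\in(0,b)$, the next tick occurs when the Brownian increment leaves $(-a,b-y)$. The next state is $y-a$ with probability $(b-y)/(L-y)$, and $b-y$ otherwise. From $y\in(-a,0)$, the increment must leave $(-a-y,b)$. The next state is $y+b$ with probability $(a+y)/(L+y)$, and $-a-y$ otherwise.

Define on the circle $Iy=-y$ and $Jy=b-y$, so that $JI$ is translation by $b$. Set
$$w(y)=\begin{cases}y(b-y),&0\le y\le b,\\ |y|(a-|y|),&-a<y<0,\end{cases}\qquad h(y)=|y|(L-|y|).$$
On the circle, $w\circ J=w$ and $h\circ I=h$. Let $p=w/h$, with $p(0)=0$. In both cases above, the chain moves to $JIy$ with probability $p(y)$ and to $Jy$ otherwise.

If $y_j=0$ the clocks have merged. We then continue the chain formally by the same rule, so that it alternates between $0$ and $b$. The chain is Feller on $\mathbb G$, since $p$ is continuous off $0$ and the two moves agree at $0$.

*Second step: every invariant probability $\nu$ on $\mathbb G$ satisfies $\int w\,d\nu=0$.* Invariance reads $\nu=J_*I_*(p\nu)+J_*((1-p)\nu)$. Applying $J_*$ gives
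$$\kappa:=J_*\nu-\nu=I_*(p\nu)-p\nu .$$
Thus $J_*\kappa=I_*\kappa=-\kappa$, and $\kappa$ is invariant under translation by $b$. It is therefore a multiple of the Haar measure of $\mathbb G$. Its total mass is zero, so $\kappa=0$.

It follows that $w\nu=h\,p\nu$ is invariant under both $J$ and $I$. Hence $w\nu$ is $\beta$ times Haar measure for some $\beta\ge0$. If $\mathbb G$ is finite, $w(0)=0$ forces $\beta=0$. If $\mathbb G$ is the circle, then $1\ge\nu(w>0)=\beta L^{-1}\int dy/w(y)$. The integral diverges, so again $\beta=0$.

*Third step.* By the Feller property, all limit points of the averaged laws of $y_j$ are invariant. Therefore $\sum_{j\le N}\mathbb E\,w(y_j)=o(N)$. Given $y_j=y$ before merging, the mean time to the next tick is $a(b-y)$ for $y>0$ and $b(a+y)$ for $y<0$. This gives
$$\mathbb E\int_{T_j}^{T_{j+1}}(U_v-U'_v)^2\,dv\le ab\,\mathbb E\,w(y_j).$$
Each clock ticks at long-run rate $1/(ab)$, so $\mathbb P(T_N<T)\to0$ for $N=\lceil3T/(ab)\rceil$. Since $|U-U'|<L$ and $\mathbb E\,T_1<\infty$, part (i) follows.

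*Part (ii).* Gluing $-a_k$, $0$ and $b_k$ together turns $(-a_k,b_k)$ into a compact figure eight. By Lemma 9, $U$ is Feller on the product of these spaces, so it has an invariant law.

Let two invariant laws give the phases the same joint law. Couple them so that the initial phases agree, and drive both copies by the same $W$. Part (i), applied to each coordinate, and dominated convergence give $T^{-1}\int_0^T\mathbb E|U_v-U'_v|\,dv\to0$. The two laws thus agree on Lipschitz functions and are equal.

The characters of $\prod_k\mathbb R/G_k$ are the functions $e_\xi(u)=e^{2\pi i\xi\cdot u}$ with $\xi_ka_k,\xi_kb_k\in\mathbb Z$ for all $k$. They satisfy $e_\xi(U_v)=e_\xi(U_0+Z_v-Z_0)$. Under an invariant law,
$$\mathbb E\,e_\xi(U_0)=e^{-2\pi^2v\,\xi^{T}\Gamma\xi}\,\mathbb E\,e_\xi(U_0).$$
If (R1) fails, all nontrivial Fourier coefficients vanish, so the phases are Haar distributed and the invariant law is unique. If (R1) holds, then $e_\xi$ is continuous on the glued space, nonconstant, and conserved along paths. Each of its level sets carries an invariant law, so there are several.

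*Part (iii).* Consider clocks $1$ and $2$. If they are not perfectly correlated, there is no tie, because a planar Brownian motion does not hit the corners of a rectangle. Otherwise, rescale them so that both are driven by a standard Brownian motion $B$. Let $G_0$ be the countable group generated by the four barriers, and put $D=U^1-U^2$.

The coset $D+G_0$ is constant in time, and $D=0$ after a tie. So if ties have positive probability, the event $\{D_0\in G_0\}$ does too. We condition on it, which preserves stationarity.

As (R1) fails, the barriers are not commensurable. There is then an additive map $\ell:G_0\to\mathbb R$ that is not a multiple of the identity. Choose $g_k(u)=A_ku^2+C_ku$ with $g_k(b_k)=\ell(b_k)$ and $g_k(-a_k)=\ell(-a_k)$. The process
$$F=g_1(U^1)-g_2(U^2)-\ell(D)$$
is stationary and has no jumps. It satisfies $dF=(A_1-A_2)\,dv+\eta\,dB$, where $\eta=g_1'(U^1)-g_2'(U^2)$ is bounded. Itô's formula for $e^{i\lambda F}$ gives
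$$\mathbb E\Big[e^{i\lambda F_0}\Big(i\lambda(A_1-A_2)-\tfrac12\lambda^2\eta_0^2\Big)\Big]=0\qquad\text{for all }\lambda\in\mathbb R.$$
Letting $\lambda\to0$ shows first that $A_1=A_2$, and then that $\eta_0=2A_1D_0+C_1-C_2$ vanishes a.s.

If $A_1=0$, then $C_1=C_2$ and $\ell$ is a multiple of the identity, a contradiction. Hence $D$ is constant, so the two clocks always jump together and by the same amount. Since both barriers get hit, $(a_1,b_1)=(a_2,b_2)$. This is (R2), again a contradiction. ∎

### 7.3 Proof of Theorem 1

Write $\bar\varphi(\theta)=\mathbb E_\theta\,\varphi(H_0)$, and let $\pi_\theta$ be the invariant law.

**Lemma 10.** *For every polynomial $\varphi$, bounded measurable process $\eta$ and $t\le1$,*
$$\int_0^t\eta_s\big(\varphi(H_s/\alpha)-\bar\varphi(\theta_s)\big)\,ds\to0\quad\text{in }\mathbf L^1 .$$

*Proof.* By Lemma 8, the term in parentheses is bounded in every $\mathbf L^p(d\mathbb P\,ds)$. We may therefore truncate $\varphi$ and replace $\eta$ by its averages over dyadic intervals. It remains to show, for bounded continuous $\varphi$, that
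$$\Delta_\alpha:=\mathbb E\sup_{t\le1}\Big|\int_0^t\big(\varphi(H_s/\alpha)-\bar\varphi(\theta_s)\big)\,ds\Big|\to0 .$$

*First step: the frozen model.* Let $\theta$ be nonresonant and fix $A>0$. The variable $\Psi_v=\varphi(H_{v+A})\mathbf 1\{\Lambda_{v+A}<A\}$ is a function of $U_v$ and of the increments of $W$ on $[v,v+A]$. Its conditional mean at time $v$ has the form $f(U_v)$, and the variables $\Psi_v-f(U_v)$ are uncorrelated at lags larger than $A$. The stationary process $U$ is ergodic, because its invariant law is unique. So the time averages of $\Psi$ converge to $\int f\,d\pi_\theta$. Letting $A\to\infty$ and using Lemma 8, we get
$$\mathbb E_\theta\Big|\frac1T\int_0^T\varphi(H_v)\,dv-\bar\varphi(\theta)\Big|\to0 .\tag{5}$$
Lemma 9 and uniqueness also show that $\theta\mapsto\pi_\theta$ is weakly continuous on the Borel set of nonresonant parameters. Hence $\bar\varphi=\lim_{A}\int f\,d\pi_\theta$ is Borel.

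*Second step: rescaling at a uniform time.* Let $S$ be uniform on $[0,1]$ and independent of everything else. For $v\ge0$ and $t=S+\alpha^2v$, define
$$W^\alpha_v=\frac{W_t-W_S}\alpha,\quad Y^\alpha_v=\frac{Y_t-Y_S}\alpha,\quad U^{\alpha,k}_v=\frac{Z^k_t-Z^k_{\gamma_k(t)}}\alpha,\quad H^\alpha_v=\frac{H_t}\alpha .$$
The process $W^\alpha$ is a Brownian motion independent of $(\theta_S,U^\alpha_0)$. By (B1), $Y^\alpha-\sigma_SW^\alpha\to0$. By (B2) and Lemma 8, the barriers of $U^{\alpha,k}$ tend to $-a_k(S)$ and $b_k(S)$. Both convergences are locally uniform in $v$ and hold in probability.

Any sequence $\alpha\to0$ has a subsequence along which $(\theta_S,\bar\varphi(\theta_S),U^\alpha_0,W^\alpha)$ converges in law to some $(\theta,\bar\varphi(\theta),U_0,W)$. Here $\theta$ has the law of $\theta_S$, and $W$ is independent of $(\theta,U_0)$. We adjoin the rescaled tick times and the errors in the two convergences above, pass to a further subsequence, and use Skorokhod's representation. By Lemma 9, the ticks then converge a.s. to those of the frozen model $U$ with parameter $\theta$ started at $U_0$, and $U^\alpha_v\to U_v$ a.s. for each $v>0$.

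The laws of $S$ and $S+\alpha^2v$ differ by at most $\alpha^2v$ in total variation. Therefore $(\theta,U_v)$ and $(\theta,U_0)$ have the same law, and the conditional law of $U_0$ given $\theta$ is invariant. By (B3) and Theorem 3, this law is $\pi_\theta$ and the limit has no ties. The order of the ticks is thus eventually preserved on bounded intervals. It follows that $H^\alpha_v\to H_v$ for almost every $v$ beyond the finite time after which all $\gamma_k(\gamma_l(v))$ are positive.

*Third step.* Replacing $\varphi(H_s/\alpha)$ by its average over $[s,s+\alpha^2T]$ gives
$$\Delta_\alpha\le2\|\varphi\|_\infty\alpha^2T+\mathbb E\Big|\frac1T\int_0^T\varphi(H^\alpha_v)\,dv-\bar\varphi(\theta_S)\Big| .$$
Let $\alpha\to0$ along the subsequence, and then let $T\to\infty$. By the second step, (5) and dominated convergence, $\Delta_\alpha\to0$ along the subsequence. The original sequence was arbitrary, so the lemma follows. ∎

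We now set
$$K^{\alpha,kl}_s=\big(\alpha^{-1}H^{kl}_s-m^{kl}(\theta_s)\big)\sigma^l_s+\big(\alpha^{-1}H^{lk}_s-m^{lk}(\theta_s)\big)\sigma^k_s,\qquad M^{\alpha,kl}=\int_0^\cdot K^{\alpha,kl}_s\,dW_s .$$
Apply Lemma 8 to the last term of (4) and Lemma 10 to the drift terms. This gives
$$\alpha^{-1}\big(HY^{kl}_t-\langle X^k,X^l\rangle_t\big)=AB^{kl}_t+M^{\alpha,kl}_t+o_p(1).$$
By Lemma 10, for every $t$ and in probability,
$$\langle M^{\alpha,kl},W\rangle_t\to0,\qquad\langle M^{\alpha,kl},M^{\alpha,k'l'}\rangle_t\to\int_0^tAV^{kl,k'l'}_s\,ds .$$
Moreover, $M^\alpha$ is orthogonal to every bounded martingale orthogonal to $W$. For continuous square-integrable martingales, these three properties imply stable convergence to a conditionally centered Gaussian martingale with the limiting bracket (Jacod and Shiryaev (2003), Theorem IX.7.3). This proves Theorem 1. ∎

### 7.4 Resonant case: proof of Theorem 2

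We rescale so that $Z^1=Z^2=B$ is a Brownian motion. We take for $X^1,X^2$ independent standard Brownian motions, independent of $B$, so that $\langle X^1,X^2\rangle=0$. The idea is to break the ties at some scales $\alpha$ and keep them at others.

*First step: with $\alpha=1$ and constant barriers, the ties form a renewal process with finite mean.* This is clear under (R2). Under (R1), we may take the barriers to be integers with greatest common divisor $1$. Observed at the successive integer levels visited by $B$, the two clocks form a finite Markov chain. It suffices to find, from each state, a path that leads to a tie.

Let $\beta=\gcd(b_1,b_2)$ and $\beta'=\gcd(a_1,a_2)$, which are coprime. Along a rising path, clock $k$ ticks on an arithmetic progression of step $b_k$. By Bézout's identity, $D=U^1-U^2$ takes every value in $(-\beta,\beta)$ of its class modulo $\beta$, and a tie occurs if that class is $0$. The same holds for falling paths and $\beta'$.

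By symmetry, suppose $\beta'\le\beta$. By falling, we reach a tie or a value $D\in(0,\beta')$. By rising, we then reach $D-\beta$. By falling again, we reach a tie or the residue of $D-\beta$ modulo $\beta'$. Since $\beta$ and $\beta'$ are coprime, repeating this produces a tie.

*Second step: breaking the ties increases the variance.* Replace $b_2$ by the constant $b_2+\varepsilon$. Conditioning on the ticks gives
$$v(\alpha,\varepsilon):=\alpha^{-2}\,\mathbb E\big(HY^{12}_1\big)^2=\alpha^{-2}\,\mathbb E\sum_{\tau^1_i,\tau^2_j<1}|I^1_i|\,|I^2_j|\,\mathbf 1\{I^1_i\cap I^2_j\ne\emptyset\}.$$
If $\varepsilon$ is outside the rational span of the barriers, there is no tie after the first upward tick of clock $2$. Fix $\alpha$ and let $\varepsilon\downarrow0$ through such values. By Lemma 9, the ticks converge a.s. to the unperturbed ones.

Every unperturbed overlap persists. In addition, each broken tie $\tau^1_i=\tau^2_j$ creates a new overlapping pair, either $(I^1_i,I^2_{j+1})$ or $(I^1_{i+1},I^2_j)$. In the limit this pair contributes at least $\omega^2$, where $\omega$ is the shortest of the four durations adjacent to the tie.

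By Brownian scaling, the first step and the law of large numbers, the sum of $\alpha^{-2}\omega^2$ over these ties tends in probability to a constant $\kappa>0$ as $\alpha\to0$. Fatou's lemma, used twice, gives
$$\liminf_{\alpha\to0}\Big(\liminf_{\varepsilon\downarrow0}v(\alpha,\varepsilon)-v(\alpha,0)\Big)\ge\kappa .$$

*Third step: construction of the boundary.* By (4) and Lemma 8, $\alpha^{-1}HY^{12}_1$ is bounded in $\mathbf L^4$, uniformly over the models considered here. Choose small $\alpha_j$ with $\alpha_{j+1}\le\alpha_j^4$ such that $v(\alpha_j,0)$ converges. Put $\varepsilon_j=0$ for even $j$. For odd $j$, choose $\varepsilon_j\in(0,\alpha_j^4]$ with $v(\alpha_j,\varepsilon_j)\ge v(\alpha_j,0)+\kappa/2$.

Take $C^1$ functions $0\le\psi_j\le1$ that equal $1$ on $[\alpha_j^3,\alpha_j]$, vanish off $[\alpha_j^3/2,2\alpha_j]$ and satisfy $|\psi_j'|\le4\alpha_j^{-3}$. Their supports are disjoint. We give clock $2$ the upper boundary
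$$u(s)=b_2+\sum_j\varepsilon_j\psi_j(s),$$
which is $C^1$ and satisfies $u(0)=b_2$.

At scale $\alpha_j$, with probability tending to one, no duration in $[0,1]$ is shorter than $\alpha_j^3$ or longer than $\alpha_j$. This follows from Lévy's modulus of continuity and from the bound on tick-free intervals in the proof of Lemma 8. On this event the ticks are those of the constant barrier $b_2+\varepsilon_j$.

The $\mathbf L^4$ bound now shows that the second moment of $\alpha_j^{-1}HY^{12}_1$ is $v(\alpha_j,\varepsilon_j)+o(1)$, which does not converge. By uniform integrability, there is no convergence in law. ∎

### 7.5 Tick time: proofs of Theorem 4, Theorem 5 and Corollary 6

*First step: time reversal.* Let $B$ be a two-sided Brownian motion with covariance $c$. Let $\Phi$ be independent of $B$ and uniform on $(0,b_1)\times(0,b_2)$, and put $X=\Phi+B$. Define $U^k_v$ as $X^k_v$ minus the point of $b_k\mathbb Z$ that $X^k$ visited last. This is a stationary version of the frozen model. Its law is symmetric under a change of sign, so $m=0$.

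Write $x=H^{11}=U^1$, $y=H^{22}=U^2$, $h_1=H^{12}$ and $h_2=H^{21}$. Let $T_k$ be the first $v\ge0$ with $X^k_{-v}\in b_k\mathbb Z$. It is a stopping time for the reversed motion, and $U^k_0=-B^k_{-T_k}$. Optional stopping gives
$$\mathbb E\,x^2=c_{11}\mathbb E\,T_1=\frac{b_1^2}6,\qquad\mathbb E\,y^2=c_{22}\mathbb E\,T_2=\frac{b_2^2}6,\qquad\mathbb E\,xy=c_{12}\,\mathbb E[T_1\wedge T_2]=c_{12}\mathsf T.\tag{6}$$

*Second step: two stationarity identities.* Between ticks, $dx=dh_1=dX^1$ and $dy=dh_2=dX^2$. When clock $2$ ticks alone, $y$ jumps from $\pm b_2$ to $0$, $h_1$ becomes $x$, and $x,h_2$ are unchanged. Ticks of clock $1$ act symmetrically. At a tie, all four variables become $0$. For later use we allow ties at rate $\lambda$. All moments are finite by Lemma 8.

The process $h_1(y^3-b_2^2y)$ has no jumps, and its drift is $3c_{22}h_1y+c_{12}(3y^2-b_2^2)$. By stationarity the drift has mean zero, so $\mathbb E\,h_1y=c_{12}b_2^2/(6c_{22})$. Combining this with its symmetric counterpart, (3) and (6) gives
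$$2c_{12}\,\mathbb E\,h_1h_2=\tfrac13\rho^2Q-2c_{12}^2\mathsf T.\tag{7}$$

Next consider
$$F=h_1^2(b_2^2-y^2)+h_2^2(b_1^2-x^2)+x^2y^2 .$$
When clock $2$ ticks alone, the first term gains $x^2b_2^2$ and the last term loses the same amount. The same cancellation occurs for clock $1$. So $F$ jumps only at ties, where it loses $b_1^2b_2^2$. By (3), its drift is
$$Q-c_{22}h_1^2-c_{11}h_2^2-4c_{12}h_1h_2 .$$
Since $AV^{12,12}=\mathbb E[c_{22}h_1^2+c_{11}h_2^2+2c_{12}h_1h_2]$, stationarity of $F$ and (7) give
$$AV^{12,12}=\Big(1-\frac{\rho^2}3\Big)Q+2c_{12}^2\mathsf T-\lambda b_1^2b_2^2 .\tag{8}$$

*Proof of Theorem 4.* By Theorem 3, the stationary version is unique and $\lambda=0$, which gives (2). The bounds follow from $0\le\mathsf T\le(\mathbb E\,T_1+\mathbb E\,T_2)/2=Q/(12c_{11}c_{22})$. ∎

*Proof of Theorem 5.* By time scaling, $AV$ is proportional to the spot variance. We compute it at unit variance, where $Q=1+r^2$.

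The mean exit time from an interval of length $L$ with uniform start is $L^2/6$. The cell of the fine grid containing the starting point has length $r$. With probability $r$ it contains a point of the coarse grid, at a relative position $\zeta\in[0,1)$ independent of the starting point. Hence
$$\mathsf T=\frac{r^2}6\Big(1-r+r\,\mathbb E\big[\zeta^3+(1-\zeta)^3\big]\Big)=\frac{r^2}6-\frac{r^3}2\,\mathbb E[\zeta(1-\zeta)].\tag{9}$$
For irrational $r$, $\zeta$ is uniform and $\mathbb E[\zeta(1-\zeta)]=1/6$. Theorems 1 and 4 then give the result.

Now let $r=p/q$. We localize while keeping $X^1=X^2=Z^1=Z^2$ and the barriers. The proof of Theorem 1 used nonresonance in two places, and both can be handled directly because $U^{\alpha,1}-U^{\alpha,2}\in q^{-1}\mathbb Z$ at all times.

- *Uniqueness.* The constraint passes to the limit and confines the two phases to the circle $\{(z\bmod r,\ z\bmod1):z\in\mathbb R/p\mathbb Z\}$, on which they perform a Brownian motion. By Theorem 3(ii), exactly one invariant law satisfies the constraint, and it is therefore ergodic.
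- *Order of the ticks.* Just before a tie of the limit, $U^{\alpha,1}-U^{\alpha,2}$ converges in a discrete set, so it eventually equals its limit. The two clocks then have a barrier at the same level and tie as well.

The conclusion of Theorem 1 thus holds with this invariant law. It is obtained by taking $\Phi=(\phi,\phi)$ in the first step, with $\phi$ uniform on $[0,p)$. We still have $m=0$, and (6)–(9) remain valid with $\mathsf T=\mathbb E[T_1\wedge T_2]$.

Now $\zeta$ is uniform on $\{0,1/p,\dots,(p-1)/p\}$, so $\mathbb E[\zeta(1-\zeta)]=(1-p^{-2})/6$. The coarse clock ticks at rate $1$, equally often at each residue modulo $p$. Such a tick is a tie exactly when its level is a multiple of $p$, because that level is then on the fine grid and the path has just come from a neighboring fine level. Thus $\lambda=1/p$, and (8) becomes
$$V(r)=\frac23(1+r^2)+\frac{r^2}3-\frac{r^3}6\Big(1-\frac1{p^2}\Big)-\frac{r^2}p=\frac23+r^2-\frac{r^3}6-\frac rq+\frac r{6q^2}.\qquad∎$$

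*Proof of Corollary 6.* By Theorem 1, $\delta_k^2N_k=HY^{kk}_1\to\langle X^k\rangle_1$ in probability. Therefore $\alpha^{-2}\delta_1^2\delta_2^2(N_1+N_2)\to\int_0^1Q_s\,ds$. Theorems 1 and 4 give the claim with $R=\int_0^1AV^{12,12}_s\,ds\big/\int_0^1Q_s\,ds$. ∎
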